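# The Exact Threshold for Detecting a Rank-One Gaussian Signal from Adaptively Compressed Snapshots

Claude

*Autonomous unpublished manuscript*

***Abstract*—After a fixed unitary projection of $N$ snapshots from dimension $n$ to dimension $m$, the top singular value detects a signal of strength $\theta$ when $\theta^4>c_1/c_2$, where $n/N\to c_1$ and $m/n\to c_2$. We determine how far this threshold can be lowered when each snapshot is still measured once, but its projection may depend on earlier measurements. We treat a real rank-one Gaussian signal of known strength in white Gaussian noise. For every $c_1$ and every average and peak measurement rate, we find the exact threshold for detection with vanishing error, over all such schemes and all tests. It is the value of a deterministic control problem for free convolutions with the Marchenko–Pastur law. Above it, a bounded number of projections and one weighted singular value test suffice. The formula is variational, but it has a closed form as $c_1\to\infty$: with no peak constraint, the critical value of $\theta^4/c_1$ tends to $2/(c_2+\sqrt{4c_2-3c_2^2})$. With at most $m$ measurements of every snapshot and $c_2<1$, adaptation strictly lowers the critical $\theta$, but by a factor of at most $3^{1/4}$.**

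## I. Introduction

A standard model for $N$ snapshots of one source at $n$ sensors is the matrix

$$\widetilde X_n=\theta uv^T+X_n,\tag{1}$$

where $u$ and $v$ have norm close to one, $\theta>0$ is the signal-to-noise ratio (SNR), and $X_n$ has independent $\mathcal N(0,1/N)$ entries. When $n/N\to c_1$, the top singular value of $\widetilde X_n$ separates from the noise exactly when $\theta^4>c_1$ [2]. Asendorf and Nadakuditi [1] studied the case in which all columns are first compressed to dimension $m\approx c_2n$ by one random matrix. For a unitary projection they obtained the threshold

$$\theta^4=c_1/c_2,\tag{2}$$

and they observed that a Gaussian projection does worse.

Snapshots usually arrive in sequence, so a receiver can retune its projection between them. Below the threshold, the first few compressed snapshots do not reliably reveal the signal. They do indicate which subspaces would hold more than their share of its energy. We ask exactly how much this is worth.

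The phase transitions of many fixed sketches are known [3], and no non-adaptive linear sketch improves (2) by more than an absolute constant [4]. Without compression, the singular value threshold is optimal among all tests [5], [6]. Methods that revisit the data are analyzed in [7], [8]. Adaptive measurements are known to help with sparse signals [9] and matrix completion [10]. The closest measurement model is that of Saad-Falcon, Ancelin and Romberg [11], who find the minimax rate, up to constants, for estimating an eigenvector from two adaptive measurements per sample.

These works do not locate a phase transition for adaptively compressed snapshots. We locate it exactly for the rank-one Gaussian model. The main difficulty is the lower bound, since a scheme may use a new projection of a new rank at every snapshot. We bound the likelihood ratio by means of a matrix martingale, and then show that a scheme with boundedly many projections can reproduce the spectrum of this martingale. A related use of Jensen's inequality and matrix martingales appears in quantum state certification [12]. The second step borrows the idea of control with a guide from differential games [13].

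Section II states the threshold formula and two corollaries. Section III derives the corollaries and compares the resulting schemes, and Section IV concludes. The appendices prove the formula.

## II. Main Results

Fix $c_1>0$ and $0<c_2\le c_3\le1$, and let $n,N\to\infty$ with $n/N\to c_1$. Throughout,

$$\eta=\theta^2/n,\qquad \Theta=\theta^4/c_1 .$$

**Assumption II.1.** *The snapshots are $\xi_t=w_t$ under $H_0$ and $\xi_t=\sqrt\eta\,y_tx+w_t$ under $H_1$, for $1\le t\le N$. Here $x,w_t\sim\mathcal N(0,I_n)$ and $y_t\sim\mathcal N(0,1)$ are independent, and $\theta$ is known.*

This is (1), multiplied by $\sqrt N$, with $u=x/\sqrt n$ and $v=y/\sqrt N$.

**Definition II.1.** *A* scheme *observes $z_t=P_t\xi_t$, where the orthogonal projector $P_t$ is a function of $z_1,\dots,z_{t-1}$ and an independent random seed. It must always satisfy*

$$\sum_t\operatorname{rank}P_t\le c_2nN,\qquad \operatorname{rank}P_t\le c_3n .$$

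*It ends with an arbitrary test. A sequence of schemes is* reliable *if both error probabilities tend to zero.*

Any linear measurement of a snapshot is equivalent to a projector. The case $c_3=c_2$ allows each snapshot the same number of measurements as in [1]. The case $c_3=1$ constrains only the total.

For a nonzero finite measure $\nu$ with compact support in $(0,\infty)$, write

$$M_j=M_j(\nu)=\int\sigma^j\,d\nu(\sigma),\qquad \varphi_\nu(z)=\int\frac{\sigma^2z}{1-\sigma z}\,d\nu(\sigma).$$

**Definition II.2.** *A* stage *is a pair $(\nu,b)$ with $b>0$. It is* subcritical *if $\Theta bM_2<1$ and* supercritical *if $\Theta bM_2>1$. For a subcritical stage, let $\mathsf k$ have the law of $1/\sigma$ under $\nu/M_0$. Let $\mathsf s$ be freely independent of $\mathsf k$ and Marchenko–Pastur distributed with mean $1$ and variance $\gamma=c_1M_0/b$. Put*

$$\mathsf k'=\mathsf k+\frac{\theta^2b}{c_1}\left(1-\frac{\mathsf s}{1+\theta^2M_1}\right),\tag{3}$$

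*and let $\mathcal T_b\nu$ be $M_0$ times the law of $1/\mathsf k'$.*

Appendix A shows that $\mathcal T_b\nu$ again has compact support in $(0,\infty)$, that $M_0$ and $M_1$ are preserved, and that

$$\frac1{M_2(\mathcal T_b\nu)}=\frac1{M_2(\nu)}-\Theta b.\tag{4}$$

**Definition II.3.** *A* plan *is a finite sequence of stages $(\nu_j,b_j)$, all subcritical except possibly the last, with $\nu_j\le\mu_{j-1}$. Here*

$$\mu_0=\delta_1,\qquad \mu_j=\mu_{j-1}-\nu_j+\mathcal T_{b_j}\nu_j$$

*after each subcritical stage. The plan* succeeds *if its last stage is supercritical. It is* admissible *if*

$$\sum_jb_j\le1,\qquad \sum_jb_jM_0(\nu_j)\le c_2,\qquad \max_jM_0(\nu_j)\le c_3 .$$

One may think of $\mu_j$ as the spectrum of the posterior covariance of $x$. A stage selects the part $\nu_j$ of that spectrum and measures the corresponding subspace for $b_jN$ snapshots.

**Theorem II.1.** *Under Assumption II.1, let*

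$$\theta_{\rm crit}=\inf\{\theta>0:\text{ some admissible plan succeeds at SNR }\theta\}.\tag{5}$$

*(a) If $\theta>\theta_{\rm crit}$, there is a reliable sequence of schemes. It changes its projector a bounded number of times, and its test thresholds the top singular value of a reweighted matrix of measurements.*

*(b) If $\theta<\theta_{\rm crit}$, no sequence of schemes is reliable.*

The single stage $(c_2\delta_1,1)$ is the unitary projection of [1]. It succeeds when $\Theta c_2>1$, which recovers (2). To describe the optimum, let

$$\Psi(\rho)=\frac{2}{\rho+\sqrt{4\rho-3\rho^2}},\qquad 0<\rho\le1 .$$

**Corollary II.1.** *For all $c_1,c_2,c_3$ as above,*

$$\max\left\{\frac14,\;1-\frac2{\sqrt{c_1c_2^3}}\right\}\Psi\!\left(\frac{c_2}{c_3}\right)\le\frac{c_3\theta_{\rm crit}^4}{c_1}\le\Psi\!\left(\frac{c_2}{c_3+1/c_1}\right).$$

*In particular, $\theta_{\rm crit}^4/c_1\to\Psi(c_2/c_3)/c_3$ as $c_1\to\infty$.*

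Since $\Psi(\rho)\sim\rho^{-1/2}$ as $\rho\to0$, the gain over (2) is unbounded when $c_3=1$, $c_1$ is fixed and $c_2\to0$. The next corollary shows that a large gain requires a varying rank.

**Corollary II.2.** *If $c_3=c_2<1$, then*

$$\frac{c_1}{3c_2}\le\theta_{\rm crit}^4<\frac{c_1}{c_2}.$$

## III. Evaluating the Threshold

Run a successful admissible plan in continuous time, so that the active measure is $\mathcal T_s\nu_j$ at time $s$ into stage $j$. Let $a$ and $f$ be its mass and second moment. Let $g=\int(\sigma-1)^2d\mu=M_2(\mu)-1$ for the full state $\mu$. By (4) and Minkowski's inequality,

$$g'=\Theta f^2,\qquad f\le(\sqrt a+\sqrt g)^2.\tag{6}$$

Moreover $g(0)=0$, and $g$ reaches infinity before time $1$.

### A. Variable Rate: Proof of Corollary II.1

The number $\Psi=\Psi(\rho)\ge1$ is the positive root of

$$\rho\Psi+\rho(1-\rho)\Psi^2=1.\tag{7}$$

For the upper bound, take $b=c_2/(c_3+1/c_1)$ and $c_3\Theta=\Psi(b)$. The stage $(c_3\delta_1,b)$ is subcritical by (7). It has $\gamma>1$, so $\mathsf s$ has an atom at zero. Hence $\mathcal T_b(c_3\delta_1)$ has an atom of mass $c_3-b/c_1$ at $(1+\theta^2b/c_1)^{-1}$. Let $\nu_2$ be the remainder, which has mass $b/c_1<c_3$. Then

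$$M_2(\nu_2)=\frac{c_3}{1-\Theta bc_3}-\frac{c_3-b/c_1}{(1+\theta^2b/c_1)^2}>\frac{\Theta bc_3^2}{1-\Theta bc_3}.\tag{8}$$

By (7), the stage $(\nu_2,1-b)$ is supercritical. The total cost is at most $bc_3+b/c_1=c_2$.

For the lower bound, (3) shows that $1/\sigma\le1+\theta^2/c_1$ on the support of every state. Put $\varepsilon=2\theta^2/c_1$. The inactive part of the state then has second moment at least $(1-a)(1-\varepsilon)$, so $f\le a+g+\varepsilon$. With $Y=(g+\varepsilon)/c_3$ and $\bar a=a/c_3\in[0,1]$, convexity gives

$$Y'\le c_3\Theta(\bar a+Y)^2\le c_3\Theta\left[\bar a(1+Y)^2+(1-\bar a)Y^2\right].$$

Let $\rho=c_2/c_3$ and $q=\rho\Psi(\rho)\in[\rho,1]$. The weight $\min\{(1+Y)^{-2},q^2Y^{-2}\}$ is at most $1$ and has integral $q(2-q)$ over $(0,\infty)$. Multiply by this weight and integrate up to the explosion time. Since $\int\bar a\le\rho$,

$$q(2-q)-\frac{\varepsilon}{c_3}\le c_3\Theta\left[q^2+(1-q^2)\rho\right]=c_3\Theta\,\frac{q(2-q)}{\Psi(\rho)},$$

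where the equality follows from (7). As $q(2-q)\ge\rho$, we obtain $c_3\Theta\ge(1-\varepsilon/c_2)\Psi(\rho)$. Now let $\theta\downarrow\theta_{\rm crit}$ and use $\theta_{\rm crit}^4\le c_1/c_2$ to bound $\varepsilon$.

Finally, (6) gives $f\le2(a+g)$. The same argument with $\varepsilon=0$ and $4\Theta$ in place of $\Theta$ gives the factor $1/4$. ∎

### B. Constant Rate: Proof of Corollary II.2

Since $a\le c_2$, (6) implies

$$\Theta\ge\int_0^\infty\frac{dg}{(\sqrt{c_2}+\sqrt g)^4}=\frac1{3c_2}.$$

For the strict upper bound, start at $\Theta=1/c_2$ with the stage $(c_2\delta_1,1/2)$. Its output has $M_0=M_1=c_2$ and $M_2=2c_2$, so it gives positive mass to $(0,1)$. Exchange a small amount of this mass for an equal amount of the unused mass at $1$. The resulting measure $\nu_2$ has $M_2>2c_2$, so $(\nu_2,1/2)$ is supercritical. The law in (3) is continuous in $\theta$, so the construction also succeeds at a slightly smaller SNR. ∎

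### C. Comparison of Schemes

For $c_3=1$, the plan in Section III-A observes a few snapshots in full and projects all later ones onto their span. This is the sampling pattern of the Nyström method [14]. Corollary II.1 shows that it attains the optimal threshold as $c_1\to\infty$. For $c_3=c_2$, the same corollary shows that the fixed unitary projection becomes optimal in that limit.

The experiments in [1] use $n=1000$, $N=1220$ and $m=100$. At these ratios, (2) gives $\theta\approx1.69$. With $c_3=1$, $b=0.045$ and $\theta=1.26$, the equality in (8) gives $\Theta(1-b)M_2(\nu_2)\approx1.06$. Hence $\theta_{\rm crit}\le1.26$ with the same total number of measurements. These figures evaluate asymptotic formulas and are not simulations.

## IV. Conclusion

For a rank-one Gaussian signal in white Gaussian noise, (5) is the exact limit of reliable detection from snapshots that are adaptively projected once each. A bounded number of projections and a singular value test work at every SNR above it. We have not solved the control problem in closed form for general finite $c_1$. We also do not treat $\theta=\theta_{\rm crit}$, higher rank, or adaptation within a single snapshot.

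## Appendix A: The Update Map

We use the following result of [15], [16]. Let $A$ be a deterministic symmetric $d\times d$ matrix with bounded norm, whose spectral distribution converges to the law of $\mathsf a$. Let $W$ be a $d\times T$ standard Gaussian matrix with $d/T\to\gamma$, and let $\tau>0$. Then the spectral distribution of $A'=A-\tau WW^T/T$ converges almost surely to the law of $\mathsf a-\tau\mathsf s$, with $\mathsf s$ free from $\mathsf a$. Its Stieltjes transform $S$ satisfies, for $\operatorname{Im}z>0$,

$$S(z)=S_{\mathsf a}(\tilde\omega),\qquad \tilde\omega=z+\frac{\tau}{1-\gamma\tau S(z)}.$$

For deterministic unit vectors $e$, we also have, almost surely,

$$e^T\left[(A'-z)^{-1}-(A-\tilde\omega)^{-1}\right]e\to0.\tag{9}$$

For $p\ge1$ define the polynomial

$$F_p(M)=\sum_{\ell=2}^p\frac p\ell\,\theta^{2\ell}\sum_{\substack{j_1+\dots+j_\ell=p-\ell\\ j_i\ge0}}\ \prod_{i=1}^\ell M_{j_i+2}.$$

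It involves only $M_2,\dots,M_p$. In particular $F_1=0$ and $F_2=\theta^4M_2^2$.

**Lemma A.1.** *For a subcritical stage, $\mathcal T_b\nu$ has compact support in $(0,\infty)$ and the same $M_1$ as $\nu$. For $z$ near $0$ or in the upper half-plane, there is $\omega=\omega(z)$ such that*

$$\varphi_{\mathcal T_b\nu}(z)=\varphi_\nu(\omega),\qquad z=\omega-\frac{\Theta b\,\varphi_\nu(\omega)}{1-\theta^2\varphi_\nu(\omega)}.\tag{10}$$

*The moments of $\mathcal T_b\nu$ satisfy $dM_p/db=F_p(M)/c_1$. In particular, (4) holds.*

*Proof.* Put $\kappa=\theta^2b/c_1$, and apply the result above with $\mathsf a=\mathsf k+\kappa$, $\tau=\kappa/(1+\theta^2M_1)$ and $\omega=\tilde\omega-\kappa$. We have $M_0S_{\mathsf k}(\omega)=M_1+\varphi_\nu(\omega)$. It follows that

$$M_0S_{\mathsf k'}(z)=M_1+\varphi_\nu(\omega),$$

with $z$ and $\omega$ related as in (10).

For real $\omega\le0$ we have $\varphi_\nu\le0$ and $0<\varphi_\nu'\le M_2$. Hence $dz/d\omega\ge1-\Theta bM_2>0$, and $z=0$ at $\omega=0$. Therefore $S_{\mathsf k'}$ continues analytically along the real axis from $-\infty$ to slightly beyond $0$. By Stieltjes inversion, the spectrum of $\mathsf k'$ lies in $(0,\infty)$. Evaluating at $z=0$ shows that $M_1$ is preserved, and (10) follows.

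Write $\varphi=\varphi_{\mathcal T_b\nu}(z)=\sum_{p\ge2}M_pz^{p-1}$. Differentiating (10) gives

$$\partial_b\varphi=\frac{\Theta\varphi\,\partial_z\varphi}{1-\theta^2\varphi}=\frac1{c_1}\,\partial_z\sum_{\ell\ge2}\frac{(\theta^2\varphi)^\ell}{\ell}.$$

Comparing coefficients finishes the proof. ∎

**Lemma A.2.** *If the plan $(\nu_j,b_j)$ succeeds at SNR $\theta$ and $0<s\le1$, then $(s\nu_j,sb_j)$ succeeds at SNR $\theta/\sqrt s$.*

*Proof.* The quantities $\gamma$, $\theta^2b$, $\theta^2M_1$ and $\Theta bM_2$ are unchanged. The new states are $s\mu_j+(1-s)\delta_1$. ∎

## Appendix B: Proof of Theorem II.1(a)

By Lemma A.2, some plan succeeds at $\theta$ with strict slack in all three constraints. We implement it, stopping on the event of vanishing probability that a constraint would be violated. Limits in this appendix are in probability. Results for deterministic matrices are applied conditionally on $x$ and the past, along almost surely convergent subsequences.

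Let $K$ be a data-dependent symmetric operator on a subspace $V$, and let $x_V$ be the projection of $x$ onto $V$. Say that $K$ has *profile* $\nu$ if, for all bounded continuous $f$,

$$\frac1n\operatorname{tr}f(K)\to\int f(1/\sigma)\,d\nu,\qquad \frac1nx_V^Tf(K)x_V\to\int\sigma f(1/\sigma)\,d\nu.$$

The first limit is required under both hypotheses and the second under $H_1$. The identity on $\mathbb R^n$ has profile $\mu_0$. Suppose that $K$ has profile $\mu$ and the next stage is $(\nu,b)$.

*Selecting the subspace.* Let $\check\mu,\check\nu$ be the images of $\mu,\nu$ under $\sigma\mapsto1/\sigma$. Partition the line into finitely many intervals whose endpoints are not atoms of $\check\mu$. For each interval $I$ with $\check\mu(I)>0$, choose a uniformly random subspace of the corresponding spectral subspace of $K$, with relative dimension $\check\nu(I)/\check\mu(I)$ up to rounding. It captures the same fraction of the signal energy there, up to $o(n)$. Let $V$ be the sum of the chosen subspaces.

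Redefine $K$ on each of these spectral subspaces to be a constant in $I$, chosen in $\operatorname{supp}\check\nu$ if $\check\nu(I)>0$. The remaining spectral subspaces have dimension and signal energy $o(n)$, and we set $K=1$ there. Let the mesh on $\operatorname{supp}\check\mu$ tend to zero sufficiently slowly. Then $K=K_V\oplus K_{V^\perp}$, where the summands have profiles $\nu$ and $\mu-\nu$, and the spectrum of $K_V$ lies in $\operatorname{supp}\check\nu$.

Project the next $T=\lfloor bN\rfloor$ snapshots onto $V$ and collect them as the columns of $Z$.

*A subcritical stage.* With $\kappa=\theta^2b/c_1$, replace $K_V$ by

$$K'=K_V+\kappa\left(I-\frac{ZZ^T}{T(1+\theta^2M_1)}\right).$$

We claim that $K'$ has profile $\mathcal T_b\nu$. Under $H_1$, a rotation of the columns gives $ZZ^T=WW^T+\chi\chi^T$. Here $W$ has $T-1$ standard Gaussian columns, $\chi=w+\sqrt\eta\,|y|\,x_V$ with $w$ an independent standard Gaussian vector, and $\eta|y|^2\to\kappa$. A rank-one term does not affect the limiting spectrum, so the first profile limit follows from Appendix A under both hypotheses.

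Let $R$ be the resolvent at $z$ of $K'$ with the term $\chi\chi^T$ omitted. Put $\varphi=\varphi_\nu(\omega)$ and $r=\varphi/\omega$. By (9) and the profile of $K_V$,

$$\frac{x_V^TRx_V}n\to r,\qquad \frac{x_V^TR\chi}n\to\sqrt\kappa\,r,\qquad\frac{\chi^TR\chi}n\to M_1+\varphi+\kappa r.$$

The Sherman–Morrison formula and (10) now give

$$\frac1nx_V^T(K'-z)^{-1}x_V\to r+\frac{\Theta br^2}{1-\theta^2\varphi-\Theta br}=\frac{\varphi}{z}=\int\frac{\sigma\,d(\mathcal T_b\nu)(\sigma)}{1/\sigma-z}.$$

The denominator equals $(1-\theta^2\varphi)z/\omega$, which is nonzero for $\operatorname{Im}z>0$. The total mass $M_1$ is preserved, so this proves the second profile limit. We may thus proceed to the next stage.

*The supercritical stage.* We use [17, Theorem 4.1]. Consider $T$ independent centered Gaussian samples in dimension $d$, with $d/T\to\gamma$. Suppose that their covariance has one eigenvalue $\alpha$, while the others have a compactly supported limiting distribution $H$ and lie in $\operatorname{supp}H$. Put

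$$\psi(\alpha)=\alpha+\gamma\alpha\int\frac{t}{\alpha-t}\,dH(t).$$

If $\alpha>\max\operatorname{supp}H$ and $\psi'(\alpha)>0$, then the top sample eigenvalue tends to $\psi(\alpha)$.

Set

$$D=\sqrt{\frac b{c_1M_2}}\,K_V^{-1},\qquad B^2=D(I+D)^{-1},$$

and let $H$ be the limiting spectral distribution of $B^2$. Its support is a compact subset of $(0,1)$. We have $\psi'(1)=1-\lim\operatorname{tr}D^2/T=0$, so $\psi'>0$ on $(1,\infty)$.

Given $x$ and the past, the columns of $BZ$ have covariance $B^2$ under $H_0$ and $B^2+\eta Bx_Vx_V^TB$ under $H_1$. In the latter case,

$$\eta x_V^TB(I-B^2)^{-1}Bx_V=\eta x_V^TDx_V\to\sqrt{\Theta bM_2}>1.$$

For some constant $\alpha_1>1$, the left side therefore still exceeds $1$ with probability tending to one when $I$ is replaced by $\alpha_1I$. On that event the top population eigenvalue is at least $\alpha_1$.

Fix $\alpha_0\in(1,\alpha_1)$. The top sample eigenvalue is stochastically increasing in the population eigenvalues. Compare with $B^2$ after replacing its top eigenvalue by $\alpha_0$ or by $\alpha_1$. This shows that $\|BZ\|_{\rm op}^2/T$ is at most $\psi(\alpha_0)+o(1)$ under $H_0$ and at least $\psi(\alpha_1)-o(1)$ under $H_1$. A threshold between these values is reliable. ∎

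## Appendix C: Proof of Theorem II.1(b)

Unless marked otherwise, probabilities are now under $H_0$. We write $\mathbb E_t$ for expectation given the seed and $z_1,\dots,z_t$. Unmarked matrix norms and inner products are Frobenius. To a scheme we attach the martingale

$$\Sigma_0=I,\qquad \Sigma_t=\Sigma_{t-1}+\Delta_t,\qquad\Delta_t=\eta\,\Sigma_{t-1}(z_tz_t^T-P_t)\Sigma_{t-1}.\tag{11}$$

A scheme is *capped at $G$* if $P_t=0$ whenever $\operatorname{tr}\Sigma_{t-1}^2>Gn$. Any scheme can be capped by stopping it. For a capped scheme and large $n$, we have $\eta\|\Sigma_{t-1}\|_{\rm op}\le1/2$ whenever $P_t\ne0$, so every $\Sigma_t$ is positive definite. Constants $C$ may depend on $\theta,c_1,G$ and a moment order $p$, but not on $n$ or the scheme.

### 1. A reliable scheme must reach every cap

**Lemma C.1.** *For a capped scheme, the laws of the seed and observations satisfy $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le C$.*

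*Proof.* The likelihood ratio is $L=\mathbb E_x\exp\sum_t\ell_t(x)$, where

$$2\ell_t(x)=\frac{\eta(z_t^Tx)^2}{1+\eta|P_tx|^2}-\log(1+\eta|P_tx|^2).$$

Given all the data, draw $x'\sim\mathcal N(0,\Sigma_N)$. Jensen's inequality bounds $\log L$ below by the conditional mean of $\sum_t\ell_t(x')$ minus $\mathrm{KL}(\mathcal N(0,\Sigma_N)\|\mathcal N(0,I))$. Since $\mathbb E\operatorname{tr}\Sigma_N=n$,

$$2\,\mathbb E\log L\ge\sum_t\mathbb E\left[2\ell_t(x')+\log\frac{\det\Sigma_t}{\det\Sigma_{t-1}}\right].\tag{12}$$

We show that each summand is at least $-C/n$. Steps with $P_t=0$ contribute zero. Otherwise write $\Sigma=\Sigma_{t-1}$, $P=P_t$, $z=z_t$, and

$$q=\operatorname{tr}P\Sigma,\quad \zeta=z^T\Sigma z,\quad S=(z^Tx')^2,\quad Q=|Px'|^2.$$

The martingale property and Gaussian moments give

$$\mathbb E_{t-1}Q=q,\qquad \mathbb E_{t-1}S=q+\eta q^2+\eta\operatorname{tr}(P\Sigma P\Sigma)\ge q(1+\eta q).$$

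With $\Gamma_s=\Sigma_{s-1}P_s\Sigma_{s-1}$, we have

$$\mathbb E_{s-1}\Delta_s^2=\eta^2\left[(\operatorname{tr}\Gamma_s)\Gamma_s+\Gamma_s^2\right]\preceq\frac Cn\Sigma_{s-1}^2.$$

Hence $\mathbb E_t\Sigma_N^2\preceq C\Sigma_t^2$. For $s>t$ we also have

$$\mathbb E_{s-1}\left[(z^T\Delta_sz)\operatorname{tr}P\Delta_s\right]=2\eta^2z^T\Gamma_sP\Gamma_sz\le z^T(\mathbb E_{s-1}\Delta_s^2)z.$$

Summing these martingale covariances yields

$$\begin{aligned}\mathbb E_t[S(Q-q)]&=\mathbb E_t\left[z^T\Sigma_Nz\,(\operatorname{tr}P\Sigma_N-q)+2z^T\Sigma_NP\Sigma_Nz\right]\\&\le z^T\Sigma_tz\,\operatorname{tr}P\Delta_t+C|\Sigma_tz|^2.\end{aligned}$$

By (11), $|\Sigma_tz|\le(2+\eta\zeta)|\Sigma z|$ and $|\operatorname{tr}P\Delta_t|\le\eta|\Sigma z|^2+C$. Each of $|z|^2$, $\zeta$ and $|\Sigma z|^2$ is a nonnegative Gaussian quadratic form with conditional mean $O(n)$, so its conditional $L^k$ norm is $O(n)$ for each fixed $k$. Thus $\mathbb E_{t-1}[S(Q-q)]\le Cn$.

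Now use

$$\frac1{1+\eta Q}\ge\frac1{1+\eta q}-\frac{\eta(Q-q)}{(1+\eta q)^2}$$

and concavity of the logarithm to obtain

$$2\,\mathbb E_{t-1}\ell_t(x')\ge\eta q-\log(1+\eta q)-C/n.\tag{13}$$

For the determinant, put $B=\eta\Sigma^{1/2}P\Sigma^{1/2}\preceq I/2$. The matrix determinant lemma gives

$$\log\frac{\det\Sigma_t}{\det\Sigma}\ge\log\det(I-B)+\log(1+\eta\zeta).$$

The first term is at least $-\eta q-\|B\|^2\ge-\eta q-C/n$. The second has conditional mean at least $\log(1+\eta q)-\frac12\operatorname{Var}_{t-1}(\eta\zeta)$, and this variance is at most $C/n$. Adding these bounds to (13) proves the claim. ∎

Take a reliable sequence and cap it at $G$. Let $E$ be the event that $\operatorname{tr}\Sigma_N^2\le Gn$ and the original test accepts $H_0$. On this event the cap never acts, so $\mathbb P_1(E)\to0$. By data processing,

$$\mathbb P_0(E)\log\frac1{\mathbb P_1(E)}\le C+\log2.$$

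Hence $\mathbb P_0(E)\to0$. Since the original test accepts with null probability tending to one, the capped schemes satisfy

$$\mathbb P(\operatorname{tr}\Sigma_N^2>Gn)\to1.\tag{14}$$

### 2. Evolution of the moments

**Lemma C.2.** *For a capped scheme, put $M_j^{(t)}=n^{-1}\operatorname{tr}P_t\Sigma_{t-1}^j$. For each $p$, we have $\max_t\mathbb E\operatorname{tr}\Sigma_t^p\le Cn$,*

$$F_p(M^{(t)})\le C\left(1+n^{-1}\operatorname{tr}\Sigma_{t-1}^p\right),\tag{15}$$

*and*

$$\mathbb E\max_{t\le N}\Big|\operatorname{tr}\Sigma_t^p-n-\sum_{s\le t}F_p(M^{(s)})\Big|\le C\sqrt n.\tag{16}$$

*Proof.* Suppress the time index. The increment of $\operatorname{tr}\Sigma^p$ is

$$\sum_{\ell=1}^p\frac p\ell\,\eta^\ell\sum_{j_1+\dots+j_\ell=p-\ell}\operatorname{tr}\prod_{i=1}^\ell(zz^T-P)\Sigma^{j_i+2}.$$

By Wick's formula, its conditional mean is a sum over pairings of the copies of $z$ in which no factor $zz^T$ is paired with itself. Each pairing gives a product of traces of products of the positive semidefinite matrices $P\Sigma^{j_i+2}P$. For $\ell\ge2$, exactly one pairing gives $\ell$ traces, and these pairings sum to $F_p$.

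Every pairing contributes at most $C\prod_iM_{j_i+2}$ in absolute value. By Hölder's inequality this is at most $CM_2^{\ell-1}M_{p-\ell+2}$, and $M_2\le G$ by the cap. This proves (15) and the same bound for the full conditional mean. Gronwall's inequality gives $\mathbb E\operatorname{tr}\Sigma_t^p\le Cn$.

By Hölder's inequality for Schatten norms, a pairing with fewer than $\ell$ traces contributes at most $Cn^{-1}(1+n^{-1}\operatorname{tr}\Sigma^{2p})$. The expected total of these errors is $O(1)$. In the Wick expansion of the squared increment, every trace carries at least one factor $\eta$. Its conditional mean is therefore at most $C(1+n^{-1}\operatorname{tr}\Sigma^{4p})$. Doob's inequality gives (16). ∎

### 3. Reduction to boundedly many commuting projections

**Lemma C.3.** *Fix $G>4$ and $\epsilon>0$. For large $n$, every scheme capped at $G$ has a companion scheme, capped at $G$ and obeying the same constraints, such that*

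$$\mathbb P(\operatorname{tr}\hat\Sigma_N^2>Gn/4)\ge\mathbb P(\operatorname{tr}\Sigma_N^2>Gn)-\epsilon.$$

*The companion changes its projector a number of times bounded independently of $n$. If the original changes its projector at most $r_0$ times, with $r_0$ fixed, we can also arrange that $\hat P_t$ always commutes with $\hat\Sigma_{t-1}$.*

*Proof.* Fix a small $h>0$ and a large integer $J$. Put $\delta=1/J$, and split time into $J$ nearly equal windows. The seed of the companion is a simulated null run of the original scheme.

*Construction.* Consider a window of length $T\le C\delta n$, with initial states $\Sigma$ and $\hat\Sigma$. Identify their ordered eigenbases, so that both are diagonal with increasing entries $\lambda_i$ and $\hat\lambda_i$. Put $D=\|\Sigma-\hat\Sigma\|^2$.

Call $i$ a tail index if $\max(\lambda_i,\hat\lambda_i)>h^{-1/2}$. Group the other indices by the pair $(\lfloor\lambda_i/h\rfloor,\lfloor\hat\lambda_i/h\rfloor)$. By monotonicity there are at most $3h^{-3/2}$ groups. Let $\Pi_k$ project onto group $k$.

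For each step $s$ of the window, let $d_{sk}=\operatorname{tr}P_s\Pi_k$, and round it down to a multiple $\hat d_{sk}$ of $\lceil\delta n\rceil$. Let $\hat P_s$ select the first $\hat d_{sk}$ coordinates of each group and no tail coordinates. Then $\operatorname{rank}\hat P_s\le\operatorname{rank}P_s$. The number of distinct $\hat P_s$ is bounded in terms of $h$ and $J$.

The companion applies these projectors with equal ones placed consecutively, and stops if it reaches its cap. We index its measurements $\hat z_s$ by the step $s$ that they copy. For the analysis, we generate $\hat z_s$ even when the step is not executed.

For the last assertion of the lemma, the companion also stays idle in any window in which the original changes its projector. In every other window it then uses a single diagonal projector. By (11), this projector commutes with its state throughout the window.

Call a window *bad* if the companion is made idle by this rule or reaches its cap there. There are at most $r_0+1$ bad windows, where we set $r_0=0$ if the idling rule is not used. In the estimates below, all expectations are restricted to the event that $\operatorname{tr}\hat\Sigma^2\le Gn$ at the start of the window.

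*Aligning the measurements.* Let $Z_k$ and $\hat Z_k$ have as columns the group-$k$ coordinates of the $z_s$ and the $\hat z_s$. Conditioning on the past gives

$$\mathbb E(|\Pi_kz_s|^2-d_{sk})^2\le2n,\qquad \mathbb E(z_s^T\Pi_kz_t)^2\le n\quad(s\ne t),$$

and the same holds for the companion. Therefore

$$\mathbb E\|Z_k^TZ_k-\hat Z_k^T\hat Z_k\|^2\le C\delta Tn^2.$$

Suppose that group $k$ has at least $T$ indices. Take polar decompositions $Z_k=V|Z_k|$ and $\hat Z_k=\hat V|\hat Z_k|$ with isometries $V,\hat V$. There is an orthogonal $U_k$ with $U_k\hat V=V$ and $\operatorname{rank}(U_k-I)\le2T$. For positive semidefinite matrices, the Schatten 4-norm satisfies $\|A^{1/2}-B^{1/2}\|_4^4\le\|A-B\|^2$ [18, Theorem X.1.3]. Hence

$$\mathbb E\|Z_k-U_k\hat Z_k\|_4^4\le C\delta Tn^2.$$

For a smaller group the same bound holds with $U_k=I$, because $\hat d_{sk}\le d_{sk}\le T$.

Let $U$ be the direct sum of the $U_k$ and the identity on the tail. Stack the blocks into $Z$ and $\hat Z$, with zero tail rows. The Gram estimates also give $\mathbb E\|Z\|_4^4+\mathbb E\|\hat Z\|_4^4\le CTn^2$. By Hölder's inequality,

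$$\eta^2\,\mathbb E\|ZZ^T-U\hat Z\hat Z^TU^T\|^2\le C_h\sqrt\delta\,T,\tag{17}$$

where $C_h$ may also depend on $h$.

*Comparing the increments.* Let $\Delta$ and $\hat\Delta$ be the total increments over the window. A single increment has fourth moment at most $C$ in Frobenius norm. By Burkholder's inequality, $\mathbb E\|\Delta\|^4+\mathbb E\|\hat\Delta\|^4\le CT^2$, and the same bound holds for partial sums.

Let $\Lambda$ be diagonal, equal on each group to the smallest $\hat\lambda_i$ in that group, and zero on the tail. It commutes with $U$. By Lemma C.2,

$$\mathbb E\|\hat\Sigma-\Lambda\|^2\le nh^2+h\,\mathbb E\operatorname{tr}(\Sigma^4+\hat\Sigma^4)\le Chn.$$

Let $A,A'$ be symmetric with squared norms at most $Gn$, and let $z\sim\mathcal N(0,P)$. The bound $\|Azz^TA-A'zz^TA'\|\le(|Az|+|A'z|)\,|(A-A')z|$ gives

$$\eta^2\,\mathbb E\|A(zz^T-P)A-A'(zz^T-P)A'\|^2\le\frac Cn\|A-A'\|^2.$$

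Replace the current state by $\Lambda$ in every executed increment of both schemes. The errors are martingale differences, so the total mean square error is at most $CT(\mathbb ED/n+h+\delta)$.

In a window that is not bad, the resulting sums are

$$\eta\Lambda\Big(ZZ^T-\sum_sP_s\Big)\Lambda\qquad\text{and}\qquad\eta\Lambda\Big(\hat Z\hat Z^T-\sum_s\hat P_s\Big)\Lambda.$$

Since $\|\Lambda\|_{\rm op}\le h^{-1/2}$, the projector terms have squared norm at most $C_h\eta^2T^2n\le C_h\delta T$. We bound the remaining terms by (17). On the event that the window is bad, whose probability we call $\pi$, we use Cauchy–Schwarz and the fourth moments instead. Altogether,

$$\mathbb E\|\Delta-U\hat\Delta U^T\|^2\le CT\left(\mathbb ED/n+h+\sqrt\pi\right)+C_h\sqrt\delta\,T.\tag{18}$$

*Comparing the spectra.* Put $E_1=U^T\Sigma U-\Sigma$ and $E_2=U\hat\Sigma U^T-\hat\Sigma$. On each group, these matrices have trace zero, rank at most $4T$ and operator norm at most $h$. They vanish on the tail. Since $\Sigma$ varies by at most $h$ on each group,

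$$\|E_1\|^2+\|E_2\|^2+|\langle\Sigma,E_2\rangle|\le CT\sqrt h.$$

Let $D'$ be the squared distance between the ordered spectra at the end of the window. The Hoffman–Wielandt inequality gives

$$\begin{aligned}D'&\le\|\Sigma+\Delta-U(\hat\Sigma+\hat\Delta)U^T\|^2\\&=D+2\langle\Sigma-\hat\Sigma,\Delta-\hat\Delta\rangle-2\langle\Sigma,E_2\rangle-2\langle E_2,\Delta\rangle-2\langle E_1,\hat\Delta\rangle+\|\Delta-U\hat\Delta U^T\|^2.\end{aligned}$$

The second term has mean zero. Indeed, $\Delta$ is centered given both runs before the window. Also $\hat\Delta$ is centered given the whole original run and the companion's past. The next three terms have total mean at most $CTh^{1/4}$.

Let $e_j=n^{-1}\mathbb E[D;\ \operatorname{tr}\hat\Sigma^2\le Gn]$ after $j$ windows. These events decrease with $j$, and $e_0=0$. By (18),

$$e_{j+1}\le(1+C\delta)e_j+C\delta\left(h^{1/4}+\sqrt{\pi_j}\right)+C_h\delta^{3/2}.$$

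Since $\sum_j\pi_j\le r_0+1$, iteration gives

$$e_J\le Ch^{1/4}+C_h\sqrt{(r_0+1)\delta}.$$

Choose $h$ and then $J$ so that $e_J\le\epsilon G/4$. If $\operatorname{tr}\Sigma_N^2>Gn$ and $\operatorname{tr}\hat\Sigma_N^2\le Gn/4$, then the final value of $D$ is at least $Gn/4$. Markov's inequality finishes the proof. ∎

### 4. Extracting a plan

Suppose that a reliable sequence exists at SNR $\theta$, and fix $G>16$. Apply Lemma C.3 to the capped schemes in (14). Cap the resulting schemes at $G/4$, which adds at most one change of projector, and apply the last assertion of Lemma C.3 to them. We obtain capped schemes with boundedly many changes, in which every projector commutes with the current state. For large $n$ they satisfy

$$\mathbb P(\operatorname{tr}\Sigma_N^2>Gn/16)\ge1/2.$$

By (16) and a diagonal argument, we can choose one trajectory in this event for each $n$ so that the error in (16) is $o(n)$ for every $p$. By (15) and Gronwall's inequality, all normalized moments are bounded along these trajectories, uniformly in time.

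Divide each trajectory into intervals on which the projector is constant. Pass to a subsequence along which the number of intervals is fixed and their lengths, divided by $N$, converge to limits $b_j$. We may also assume that the following measures, with mass $1/n$ per eigenvalue, converge weakly and in all moments:

- the spectrum of the state after interval $j$, with limit $\mu_j$;
- the spectrum of the state restricted to the range of the projector at the start of interval $j$, with limit $\nu_j$.

Commutation gives $\nu_j\le\mu_{j-1}$.

Assume inductively that $\mu_{j-1}$ has compact support in $(0,\infty)$. During interval $j$, only the restriction of the state to the range of the projector changes. By the Arzelà–Ascoli theorem and our choice of trajectories, its moments converge along a further subsequence to a bounded solution of

$$dM_p/db=F_p(M)/c_1,\qquad 0\le b\le b_j.$$

The case $p=2$ reads $M_2'=\Theta M_2^2$, so boundedness forces $\Theta b_jM_2(\nu_j)<1$. For each $p$, the first $p$ equations form a closed polynomial system, which has a unique solution. By Lemma A.1, the final moments are those of $\mathcal T_{b_j}\nu_j$. This measure has compact support and is determined by its moments. Thus

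$$\mu_j=\mu_{j-1}-\nu_j+\mathcal T_{b_j}\nu_j.$$

Intervals with $b_j=0$ or $\nu_j=0$ leave the limiting state unchanged and are discarded.

We have obtained an admissible plan of subcritical stages whose final state $\mu$ has $M_2(\mu)\ge G/16$. Append the supercritical stage $(c_3\mu,b)$ with $b=32/(\Theta c_3G)$. Lemma A.2 with $s=(1+b/c_2)^{-1}$ turns the result into a successful admissible plan at SNR $\theta/\sqrt s$. Letting $G\to\infty$ gives $\theta_{\rm crit}\le\theta$. ∎
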